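# A Universal Correction Factor for Small Sample Regression Must Be Generalized Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chapelle, Vapnik and Bengio expressed the ratio of the expected generalization and training errors of least squares through the eigenvalues of the input covariance matrix, assuming that the residual is independent of the features. We ask when this factor, or any other, remains valid for all targets once the assumption is dropped. We prove that, as the dimension grows, a bounded factor with this property must be that of generalized cross-validation. No moment or concentration condition is imposed on the features beyond square integrability. The reason is that a target-independent ratio forces the model to be almost closed under triple products, which is incompatible with stability if the model contains a localized function. We also show that, for every design, misspecification gives an expected training error no larger than sign-symmetric noise of the same magnitude does.

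**Keywords:** model selection, misspecified regression, generalized cross-validation, random design

## 1. Introduction

Suppose that a regression function is fitted by least squares, in a linear model of dimension $d$, from $n$ independent examples. Penalty methods predict the generalization error $R$ by multiplying the training error $R_{emp}$ by a factor $T(d,n)$. With $\gamma=d/n$, the factor of Akaike (1970) is $(1+\gamma)/(1-\gamma)$, and that of generalized cross-validation (GCV; Golub, Heath, & Wahba, 1979) is

$$T_{GCV}=(1-\gamma)^{-2}. \tag{1}$$

Neither depends on the input distribution. Chapelle, Vapnik, and Bengio (2002) proposed one that does,

$$T_{eig}=\frac{1+t_n}{1-\gamma},\qquad t_n=\frac1n E\,\mathrm{tr}\,C^{-1}, \tag{2}$$

where $C$ is the empirical covariance matrix of an orthonormal basis. They showed that $ER/ER_{emp}=T_{eig}$ if the residual, meaning the noise plus the part of the target outside the model, is independent of the features. They observed that this assumption can fail. Kawakita and Takeuchi (2016) improved the estimation of (2) under the same assumption.

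A penalty is chosen without knowing the target. So for which input distributions is there a factor that is right for every target, and what can that factor be? One might expect each sufficiently symmetric distribution to have its own. We show that (1) is the only bounded possibility. Thus a bounded eigenvalue correction either agrees asymptotically with GCV or is wrong for some target.

Earlier work mostly goes in the other direction. GCV is known to be accurate for Gaussian features (Leeb, 2008), for linear transforms of independent features (Patil et al., 2021; Shinkyu, 2026), and under concentration of quadratic forms (Misiakiewicz & Saeed, 2024). Yaskov (2016) gives necessary conditions for the Marchenko–Pastur law, where the limit is prescribed in advance. Here the factor is arbitrary, and both its value and the relevant concentration are conclusions. For general designs, the first-order effect of the target is due to Takeuchi (1976). Rosset and Tibshirani (2020) proved that out-of-sample error exceeds in-sample prediction error, and Mourtada (2022) proved that $t_n\ge d/(n+1-d)$.

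Section 2 isolates the terms that the independence assumption removes. Section 3 proves the main results, and Section 4 applies them to the Fourier basis.

## 2. Risk of least squares without independence

A *design* is a probability measure $\mu$ together with a $d$-dimensional space $\mathcal F\subset L_2(\mu)$. Let $\varphi(x)\in\mathbb R^d$ list an orthonormal basis, and let $P$ be the projection onto $\mathcal F$. We assume that no nonzero function of $\mathcal F$ vanishes on a set of positive measure, so that least squares is almost surely well defined for $n\ge d$. We consider an arbitrary sequence of designs, and limits refer to $d\to\infty$ unless stated otherwise.

A *target* is any conditional law of $y$ given $x$ with $Ey^2<\infty$ and nonzero residual $z=y-Py$. Both errors depend on $y$ only through $z$. We have $Ez\varphi=0$, and we normalize $Ez^2=1$. Put

$$u_i=\varphi(x_i),\qquad G=nC=\sum_{i=1}^nu_iu_i^T,\qquad b=\frac1n\sum_{i=1}^nz_iu_i .$$

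We write $G_m$ for the same matrix built from $m$ points, and $G_{-i}$ when point $i$ is omitted. Then

$$R=1+b^TC^{-2}b,\qquad R_{emp}=\frac1n\sum_iz_i^2-b^TC^{-1}b .$$

A *noise target* is $z=\sqrt{s(x)}\,\xi$, where $\xi$ is an independent random sign, $s$ is bounded and $Es=1$. The case $s=1$ gives $ER=1+t_n$ and $ER_{emp}=1-\gamma$.

Two characteristics of the design will appear:

$$\eta=\operatorname*{ess\,sup}_x\left|\frac{|\varphi(x)|^2}{d}-1\right|,\qquad \kappa=\frac1d\sup_{p\in\mathcal F\setminus\{0\}}\frac{Ep^4}{(Ep^2)^2}.$$

### 2.1. Derivation of the missing terms

Let $n\ge d+2$ and $H_{ij}=u_i^TG^{-1}u_j$. Then

$$ER_{emp}=Ez_1^2(1-H_{11})-(n-1)Ez_1z_2H_{12}. \tag{3}$$

Build $G_{n-2}$ from points $3,\dots,n$. For $i,j\in\{1,2\}$ set $k_{ij}=u_i^TG_{n-2}^{-1}u_j$, and let

$$w(x)=\frac1{1+\varphi(x)^TG_{n-2}^{-1}\varphi(x)},\qquad w_i=w(x_i),\qquad J=(1+k_{11})(1+k_{22})-k_{12}^2 .$$

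Note that $J\ge1+k_{11}$. By the Woodbury formula, the leading $2\times2$ block of $I-H$ is $(I+k)^{-1}$. Hence

$$1-H_{11}=w_1+\frac{w_1k_{12}^2}{J},\qquad H_{12}=\frac{k_{12}}J=\sum_{j\ge0}(w_1w_2)^{j+1}k_{12}^{2j+1}. \tag{4}$$

The absolute values of the terms of this series sum to $|H_{12}|\le1$. Given points $3,\dots,n$, each term is a positive semidefinite kernel in $(x_1,x_2)$, by the Schur product theorem. Each therefore contributes a nonnegative amount to $Ez_1z_2H_{12}$, which proves the following.

**Proposition 1.** *For every design, every target and every $n\ge d+2$,*
$$ER_{emp}\le Ez_1^2(1-H_{11}).$$
*The right side is the expected training error after the residuals are multiplied by independent random signs.*

For small $\gamma$, the leading missing term can be identified. Let $K_{ij}=u_i^Tu_j$ and

$$q(z)=\frac{Ez_1z_2K_{12}^3}{d^2}=\frac{|E\,z\,\varphi\otimes\varphi\otimes\varphi|^2}{d^2}\ge0. \tag{5}$$

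**Lemma 1.** *Let $\eta\le1$, $n>d$ and $e=\gamma^3+\gamma(\eta+1/d)$. For every target, $q(z)\le4$ and, with absolute constants,*
$$ER\ge1+\gamma+(1+3q(z))\gamma^2-O(e),\qquad ER_{emp}\le1-\gamma-q(z)\gamma^2+O(e).$$

Lemmas 1 to 3 are proved in the appendix.

### 2.2. Remarks

1. For a translation-invariant design on the circle, every noise target has ratio exactly $T_{eig}$, by symmetry. Noise alone therefore cannot reveal the failure of (2).

2. By (5), $q$ vanishes identically exactly when $\mathcal F$ is closed under triple products. Histograms have this property, but an empty cell leaves the fit undetermined. Our proof rests on a robust form of this conflict.

## 3. Application to model selection

Fix $\rho>1$ and let $n_0=\lceil\rho d\rceil$. A deterministic factor $T(d,n)$, which may depend on the design in any way, is *universal* if $T(d,n_0)$ is bounded and¹

$$\varepsilon:=\sup_{n\ge n_0}\ \sup_{\text{targets}}\ \frac1\gamma\left|\frac{ER}{ER_{emp}}-T(d,n)\right|\to0 .$$

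The error is measured against $\gamma$ because that is the order of the correction itself.

**Theorem 1.** *If a universal factor $T$ exists, then $\eta\to0$, $\kappa\to0$ and, uniformly in $n\ge2n_0$,*
$$T(d,n)=(1-\gamma)^{-2}+o(\gamma).$$

We need three lemmas. The first is a leave-one-out resolvent computation in the manner of Bai and Zhou (2008).

**Lemma 2.** *Suppose that $|\varphi|^2\le Bd$ and $\kappa\to0$, and fix $\lambda>0$. For $m\in\{n-2,n-1,n\}$ put $Q=(G_m+n\lambda)^{-1}$, $k(x)=\varphi(x)^TQ\varphi(x)$ and $\bar k(x)=Ek(x)$. Uniformly in $n>d$ and $x$:*

*(i) $\operatorname{Var}k(x)=o(\gamma^3)$.*

*(ii) If $v$ is a unit eigenvector of $nEQ$ with eigenvalue $\sigma_v$, then*
$$\sigma_v\left(\lambda+E\frac{(v^T\varphi)^2}{1+\bar k}\right)=1+o(1).$$

*(iii) If also $\eta\to0$, then $nEQ=\sigma I+o(1)$ in operator norm, where $\sigma\le1/(1-\gamma)$ is the positive root of $\lambda\sigma+\sigma/(1+\gamma\sigma)=1$.*

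**Lemma 3.** *Suppose that $\eta\to0$ and $t_{n_0}\le A$. Uniformly in $n\ge2n_0$:*

*(i) $t_n\le\gamma+(1+\eta)\gamma^2+O(\gamma^3)$.*

*(ii) If also $\kappa\to0$, then $t_n=\gamma/(1-\gamma)+o(\gamma)$, so that $T_{eig}=T_{GCV}+o(\gamma)$.*

Call the designs *stable* if there is a constant $A$ such that $ER\le A$ for all targets and all $n\ge n_0$. From now on, norms and distances of functions refer to $\|f\|^2=d\,Ef^2$. With this scaling, $\kappa$ is the supremum of $d\,Ep^4$ over unit $p\in\mathcal F$. For such $p$ and any $a>0$,

$$\mu(p^2>a)\le\frac1{ad},\qquad d\,Ep^4\le a+\|p\,(p^2-a)_+\|. \tag{6}$$

The second bound follows from $p^4\le ap^2+p^2(p^2-a)_+$ and Cauchy–Schwarz.

**Lemma 4.** *For stable designs and $ad\ge2$, every $f\in L_2(\mu)$ that vanishes outside a set of measure at most $1/(ad)$ satisfies*
$$\|f\|^2\le Ae^{4\rho/a}\operatorname{dist}(f,\mathcal F)^2.$$

**Proof:** If $f\in\mathcal F$, then $f=0$. Otherwise take $y=f(x)$ and $n=n_0\le2\rho d$. The sample misses the set with probability at least $(1-1/(ad))^{n_0}\ge e^{-4\rho/a}$. In that case the fit is zero and its risk is $Ef^2$. Stability bounds the expected risk by $A\,E(f-Pf)^2$. □

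**Proof of Theorem 1:** The noise target with $s=1$ shows that every ratio is within $2\varepsilon\gamma$ of $T_{eig}$ and that $t_{n_0}$ is bounded. Since $T_{eig}$ decreases with $n$ and $ER_{emp}\le1$, the designs are stable.

*Step 1: $\eta\to0$.* This is the first-order calculation of Takeuchi (1976). Fix $d$ and a noise target, and let $W=n^{-1}\sum_i s(x_i)u_iu_i^T$. Then

$$n(ER-1)=E\,\mathrm{tr}(C^{-2}W),\qquad n(1-ER_{emp})=E\,\mathrm{tr}(C^{-1}W).$$

As $n\to\infty$, both traces converge almost surely to $Es|\varphi|^2$. They are bounded by $(\sup s)\,\mathrm{tr}\,C^{-1}$ and $(\sup s)\,d$ respectively.

Cut the sample into $L=\lfloor n/n_0\rfloor$ blocks of size $n_0$, with covariance matrices $C_l$. Convexity gives $\mathrm{tr}\,C^{-1}\le(2/L)\sum_l\mathrm{tr}\,C_l^{-1}$, so the traces are uniformly integrable. The ratio is therefore $1+2Es|\varphi|^2/n+o(1/n)$. Comparing with $s=1$ gives $|Es|\varphi|^2/d-1|\le\varepsilon$ for every $s$, whence $\eta\le\varepsilon$.

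*Step 2: the model is almost closed under triple products.* Take $n=Ld$, with $L$ a large fixed integer. By Lemma 3(i), uniformly over targets,

$$ER\le(1+2\gamma+3\gamma^2)ER_{emp}+O(\gamma^3)+o(1). \tag{7}$$

Let $\theta=\sup_zq(z)$. Inserting Lemma 1 into (7) gives $4\theta\gamma^2\le O(\gamma^3)+o(1)$, so $\limsup\theta=O(1/L)$. Since $L$ is arbitrary, $\theta\to0$.

Now apply (5) to all noiseless residuals $z\perp\mathcal F$. By Cauchy–Schwarz and duality,

$$\operatorname{dist}(p_1p_2p_3,\mathcal F)\le\sqrt\theta\,\|p_1\|\,\|p_2\|\,\|p_3\|\qquad(p_1,p_2,p_3\in\mathcal F). \tag{8}$$

*Step 3: $\kappa\to0$.* Let $p\in\mathcal F$ have unit norm. Once $\eta\le1$, we have $p^2\le2$. Put $e_j=\operatorname{dist}(p^{2j+1},\mathcal F)$ and write

$$p^{2j+3}=p^2\,Pp^{2j+1}+p^2\,(p^{2j+1}-Pp^{2j+1}).$$

By (8), $e_{j+1}\le2^j\sqrt\theta+2e_j$, and $e_0=0$. Hence each $e_j$ tends to zero, uniformly in $p$.

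Fix $a>0$ and let $f=p\,(p^2-a)_+$. If a polynomial $\pi$ is within $\delta$ of $(t-a)_+$ on $[0,2]$, then $\|f-p\,\pi(p^2)\|\le\delta$. Therefore $\operatorname{dist}(f,\mathcal F)\to0$, uniformly in $p$. By the first bound in (6) and Lemma 4, $\|f\|\to0$ uniformly in $p$. The second bound in (6) gives $\limsup\kappa\le a$, and $a$ is arbitrary.

Lemma 3(ii) completes the proof. □

*Direct eigenvalue estimator (DEE).* The method of Chapelle et al. uses the random factor $\hat T=(1+\mathrm{tr}\,G^{-1})/(1-\gamma)$. In practice the population covariance in this trace is estimated from independent unlabeled data, which leaves the expectations below unchanged. Letting the factor adapt to the sample in this way does not avoid the conclusion.

**Corollary 1.** *Suppose that $t_{n_0}$ is bounded and $E[\hat TR_{emp}]=ER+o(\gamma)$, uniformly over targets and $n>n_0$. Then $\eta\to0$, $\kappa\to0$ and $E\hat T=T_{GCV}+o(\gamma)$ uniformly in $n\ge2n_0$.*

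**Proof:** We have $R_{emp}\le n^{-1}\sum_iz_i^2$ and $\mathrm{tr}\,G^{-1}\le\mathrm{tr}\,G_{-i}^{-1}$. So for every $\bar t\ge0$,

$$E[(\mathrm{tr}\,G^{-1}-\bar t)_+R_{emp}]\le E(\mathrm{tr}\,G_{n-1}^{-1}-\bar t)_+ . \tag{9}$$

Taking $\bar t=0$ gives stability, with $2\rho$ in place of $\rho$. In the setting of Step 1, the same uniform integrability gives $E[\hat TR_{emp}]=1+(2d-Es|\varphi|^2)/n+o(1/n)$. Hence again $\eta\to0$.

For $n=Ld$, take $\tau=d\gamma^3$ and $\bar t=E\,\mathrm{tr}(G_{n-1}+\tau)^{-1}\le t_{n-1}$. Inequalities (11) and (12) of the appendix give $t_{n-1}-\bar t=O(\gamma^3)$. Removing one point changes the regularized trace by at most $1/\tau$, so its variance is at most $n/\tau^2=o(1)$ by the Efron–Stein inequality. Thus (9) is $O(\gamma^3)+o(1)$, and Lemma 3(i) yields (7). The rest of the proof is unchanged. □

*A single sample size.* The derivation of (2) passes through the identity $ER_{emp}=1-\gamma$, which is Eq. (14) of Chapelle et al. If this identity holds for all targets, one sample size already forces the same conclusion.

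**Theorem 2.** *Let the designs be stable. Suppose that for one size $n=n(d)$, with $n_0<n=O(d)$, we have $ER_{emp}=1-\gamma+o(1)$ uniformly over targets. Then $\eta\to0$ and $\kappa\to0$. Consequently $T_{eig}=T_{GCV}+o(\gamma)$ uniformly over all sizes at least $2n_0$.*

**Proof:** Let $h(x)=E[1-H_{11}\mid x_1=x]$. Applying the hypotheses to noise targets gives, uniformly for almost every $x$,

$$h(x)=1-\gamma+o(1),\qquad nE\big[\,|G^{-1}u_1|^2\mid x_1=x\big]\le A. \tag{10}$$

The second bound also holds at size $n-1$.

Since $1-H_{11}\le u_1^TG_{-1}u_1/|u_1|^4$, we have $h\le n/|\varphi|^2$. So $|\varphi|^2\le Bd$ for a constant $B$. Next, (4) gives $0\le1-H_{11}-w_1\le(w_1k_{12})^2$, and $w_1k_{12}=u_2^TG_{-2}^{-1}u_1$. Hence $Ew(x)\ge h(x)-A/(n-1)\ge3c$ for a constant $c>0$ and large $d$.

By (3) and (10), $(n-1)Ez_1z_2H_{12}=o(1)$ uniformly over targets. Write a unit function of $\mathcal F$ as $p=v^T\varphi/\sqrt d$ with $|v|=1$. The event $\Omega=\{v^TG_{n-2}v\le n/c\}$ has probability at least $1-c$, and on it $G_{n-2}^{-1}\succeq(c/n)vv^T$. Keep only the $j$-th term in (4). The Schur product theorem and Jensen's inequality give, for noiseless $z$,

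$$(n-1)Ez_1z_2H_{12}\ge(n-1)(c\gamma)^{2j+1}(Ezf_j)^2,\qquad f_j(x)=p(x)^{2j+1}E[1_\Omega w(x)^{j+1}].$$

Thus $\operatorname{dist}(f_j,\mathcal F)\to0$ for each $j$, uniformly in $p$. By polynomial approximation on $[0,B]$, the same holds for

$$f(x)=p(x)\,E\big[1_\Omega\,w(x)\,(w(x)p(x)^2-a)_+\big].$$

This function vanishes where $p^2\le a$, so $\|f\|\to0$ by Lemma 4. The event $\Omega\cap\{w(x)\ge c\}$ has probability at least $c$, so $|f|\ge c^3|p|(p^2-a/c)_+$. By (6), $\limsup\kappa\le a/c$ for every $a>0$. Hence $\kappa\to0$.

Finally, apply Lemma 2 with $G_m=G_{-1}$. We have

$$\frac1{1+k(x_1)}=\min_\beta\{(1-u_1^T\beta)^2+\beta^T(G_{-1}+n\lambda)\beta\}.$$

At $\lambda=0$ the minimum is $1-H_{11}$, attained at $\beta=G^{-1}u_1$. So (10) and Lemma 2(i) give $1/(1+\bar k)=1-\gamma+O(\lambda)+o(1)$. Lemma 2(ii) then gives $nEQ=(1-\gamma)^{-1}I+O(\lambda)+o(1)$. Comparing the two resulting expressions for $\bar k(x)$ yields $\eta=O(\lambda)+o(1)$. Let $\lambda\to0$, and apply Lemma 3(ii). □

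*Remark: Sharpness of the conditions.* With a moment bound on the smallest eigenvalue, the same resolvent computation gives a converse, proved in the appendix.

**Proposition 2.** *If $\eta\to0$, $\kappa\to0$ and $E\lambda_{\min}(C)^{-1}\le A$ at size $n_0$, then $T_{GCV}$ is universal, with $3\rho$ in place of $\rho$.*

This applies, for example, to $\varphi$ uniform on the sphere of radius $\sqrt d$.²

## 4. The Fourier basis

Consider the design used in the experiments of Chapelle et al.: trigonometric polynomials of degree $M$, with $d=2M+1$, and uniform inputs. Here $\eta=0$. The Dirichlet kernel has $Ep^2=d$ and $Ep^4=(2d^3+d)/3$, so $\kappa\ge2/3$. By Theorem 1, this design has no universal factor. By Proposition 1 and translation invariance, $ER_{emp}\le1-\gamma$ for every target and every $n\ge d+2$.

The failure is visible on ordinary targets. For $M<|k|\le3M$, the number of ways to write $k$ as a sum of three frequencies of the model is $\binom{3M-|k|+2}{2}$. So for a noiseless residual with Fourier coefficients $\hat z(k)$,

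$$q(z)=\frac1{d^2}\sum_{M<|k|\le3M}\binom{3M-|k|+2}{2}|\hat z(k)|^2 .$$

For their step function, $|\hat z(k)|^2$ is proportional to $k^{-2}$ on odd $|k|>M$. Therefore

$$q(z)\to\int_1^3\frac{(3-u)^2}{8u^2}\,du=1-\frac34\ln3 .$$

At fixed $\gamma$, Lemma 1 gives

$$\liminf\frac{ER}{ER_{emp}}\ge1+2\gamma+(7-3\ln3)\gamma^2-O(\gamma^3).$$

The coefficient of $\gamma^2$ is about $3.70$. For the target $\cos((M+1)x)$ we have $q\to1/2$, and the coefficient in the bound is $5$. By Lemma 3(i), the corresponding coefficient for $T_{eig}$ is at most $3$ whenever $t_{n_0}$ is bounded for some $\rho$.

Adding independent noise multiplies $q$ by the fraction of the residual variance that comes from approximation error. This second-order discrepancy thus fades when noise dominates, as Chapelle et al. anticipated.

## 5. Conclusion

A bounded multiplicative correction that is valid for all targets cannot depend, asymptotically, on the input distribution. If one exists, it is the GCV factor. Under a moment bound on the smallest eigenvalue, one exists for some $\rho$ exactly when the feature vector has asymptotically constant length and the kurtosis of the model is $o(d)$.

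These statements concern expected errors in the worst case over targets. They do not imply that DEE selects poor models, since its large penalty on ill-conditioned samples can be useful without being unbiased. We have not obtained rates, and we do not know whether Theorem 1 holds when the ratio is prescribed at only one sample size.

## Appendix

We use the inequality of Efron and Stein (1981) in the following form. If $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th, then $\operatorname{Var}F\le\sum_iE(F-F_i)^2$.

**Proof of Lemma 1:** Let $D_i=u_iu_i^T-I$, $\Delta=C-I=n^{-1}\sum_iD_i$ and $m_j=Eb^T\Delta^jb$. For $t>-1$, Taylor's formula gives

$$(1+t)^{-1}\ge1-t+t^2-t^3,\qquad(1+t)^{-2}\ge1-2t+3t^2-4t^3 .$$

Hence

$$ER\ge1+m_0-2m_1+3m_2-4m_3,\qquad ER_{emp}\le1-m_0+m_1-m_2+m_3 .$$

We have $|K_{ij}|\le2d$ and $E[K_{12}^2\mid x_1]=K_{11}$. So $E|z_iz_j|K_{12}^2\le2d$ for $i,j\in\{1,2\}$, and $q\le4$.

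Expand $m_j$ over sample indices. A term in which some index occurs only once has mean zero. Thus

$$m_0=\frac{Ez_1^2K_{11}}n=\gamma+O(e),\qquad m_1=\frac{Ez_1^2(K_{11}^2-K_{11})}{n^2}=\gamma^2+O(e).$$

In $m_2$, the terms with a single index are nonnegative. The three pairings contribute

$$\frac{n-1}{n^3}\Big(Ez_1^2u_1^T(ED_2^2)u_1+|Ez_1D_1u_1|^2+Ez_1z_2u_1^TD_2D_1u_2\Big).$$

Here $ED_2^2\succeq(d(1-\eta)-1)I$. Moreover,

$$u_1^TD_2D_1u_2=K_{12}^3-K_{12}(K_{11}+K_{22}-1),$$

and only the cube survives in expectation, because $Ez\varphi=0$. So $m_2\ge(1+q)\gamma^2-O(e)$.

In $n^5m_3$ there are $n$ terms with one index, each $O(d^4)$, and $O(n^2)$ terms with two indices, each occurring at least twice. Expanding the $D_i$ writes each of the latter as a bounded number of expressions $\pm Ez_iz_j\prod K$. The product runs along a walk from $i$ to $j$ on $\{1,2\}$ with at most four steps. There are three cases.

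- If the walk changes vertex at least twice, keep a factor $K_{12}^2$ and bound the others by $2d$. This gives $O(d^3)$.
- If it changes exactly once, the expression is $\langle Ez_1K_{11}^au_1,Ez_1K_{11}^{a'}u_1\rangle$ with $a+a'\le3$. This is $O(d^3)$ by Bessel's inequality.
- If it never changes, it has at most two steps, and the expression is $O(d^2)$.

Hence $m_3=O(\gamma^3)$, and the lemma follows. □

**Proof of Lemma 2:** (i) Let $Q_{-i}$ be $Q$ with point $i$ removed. The removal changes $k(x)$ by at most $(\varphi(x)^TQ_{-i}u_i)^2$. The second moment of this quantity is at most $\kappa d\,(Bd)^2/(n\lambda)^4$. So $\operatorname{Var}k(x)\le\kappa B^2\gamma^3/\lambda^4$.

(ii) Add an independent point $x$, with $u=\varphi(x)$, and let $Q^+$ be the new inverse. From $I=n\lambda Q^++Q^+G_{m+1}$ and exchangeability,

$$1=n\lambda\,v^T(EQ^+)v+(m+1)E\frac{(v^TQu)(u^Tv)}{1+k(x)} .$$

Since $0\preceq E(Q-Q^+)\preceq(n\lambda)^{-2}I$, the first term is $\lambda\sigma_v+o(1)$. By Cauchy–Schwarz, replacing $k$ by $\bar k$ in the second term costs at most $(2/\lambda)\sup_x(\operatorname{Var}k(x))^{1/2}=o(1)$. We can then average over $Q$, which gives (ii).

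(iii) Let $\sigma_-\le\sigma_+\le1/\lambda$ be the extreme eigenvalues of $nEQ$. Then $(1-\eta)\gamma\sigma_-\le\bar k\le(1+\eta)\gamma\sigma_+$. With $F(t)=\lambda t+t/(1+\gamma t)$, part (ii) gives $F(\sigma_+)\le1+o(1)$ and $F(\sigma_-)\ge1-o(1)$. Since $F'\ge\lambda$, both eigenvalues equal $\sigma+o(1)$. Finally, $F(1/(1-\gamma))>1$ gives the bound on $\sigma$. □

**Proof of Lemma 3:** We may assume $|\varphi|^2\le2d$. Write $G=G'+G''$, using the first $n_0$ points and the remaining $n'\ge n/2$ points. The trace of a product of two positive semidefinite matrices is monotone in each factor. So, for $\tau>0$, independence gives

$$t_n-E\,\mathrm{tr}(G+\tau)^{-1}=E\,\mathrm{tr}[G^{-1}\tau(G+\tau)^{-1}]\le A\,\|E\,\tau(G''+\tau)^{-1}\|_{op}. \tag{11}$$

(i) For a unit vector $v$,

$$\tau v^T(G''+\tau)^{-1}v=\min_\alpha\Big\{\Big|v-\sum_i\alpha_iu_i\Big|^2+\tau|\alpha|^2\Big\},$$

where the sum is over the $n'$ points of $G''$. Choose $\alpha$ by a randomized Kaczmarz iteration (Strohmer & Vershynin, 2009):

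$$v_0=v,\qquad\alpha_i=\frac{u_i^Tv_{i-1}}{2d},\qquad v_i=v_{i-1}-\alpha_iu_i .$$

Then $|v_i|^2\le|v_{i-1}|^2-2d\alpha_i^2$. It follows that $|\alpha|^2\le1/(2d)$ and $E|v_i|^2\le(1-1/(2d))^i$. Hence

$$\|E\,\tau(G''+\tau)^{-1}\|_{op}\le e^{-n'/(2d)}+\frac{\tau}{2d}. \tag{12}$$

Take $\tau=d\gamma^3$, so that (11) is $O(\gamma^3)$.

Next, $Ee^{-u_1u_1^T/(2d)}\preceq\big(1-\frac{1-\exp(-1)}{2d}\big)I$. Iterating the Golden–Thompson inequality $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$, as in Ahlswede and Winter (2002), gives

$$E\,\mathrm{tr}\,e^{-G/(2d)}\le d\exp\Big(-\frac{1-\exp(-1)}{2\gamma}\Big).$$

So the expected number of eigenvalues of $C$ below $1/2$ is at most $d\exp(-1/(16\gamma))$. Each contributes at most $1/\tau$ to $\mathrm{tr}(G+\tau)^{-1}$, for an expected total of $O(\gamma^3)$.

The polynomial $1-t+t^2-t^3+2t^4$ is positive for $t\ge-1$ and dominates $(1+t)^{-1}$ for $t\ge-1/2$. The other eigenvalues therefore contribute at most $n^{-1}E\,\mathrm{tr}(I-\Delta+\Delta^2-\Delta^3+2\Delta^4)$. Now $E\Delta=0$ and

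$$E\,\mathrm{tr}\,\Delta^2\le(1+\eta)d\gamma,\qquad E\,\mathrm{tr}\,\Delta^3=n^{-2}E\,\mathrm{tr}\,D_1^3=O(d\gamma^2),$$

$$E\,\mathrm{tr}\,\Delta^4\le n^{-3}E\,\mathrm{tr}\,D_1^4+3n^{-2}\,\mathrm{tr}\,(ED_1^2)^2=O(d\gamma^2).$$

This proves (i).

(ii) For a fresh point, $X=u^TG^{-1}u$ satisfies $EX=t_n$ and $E[X/(1+X)]=d/(n+1)$. Jensen's inequality gives Mourtada's bound $t_n\ge d/(n+1-d)$, which is the required lower estimate.

For the upper estimate, fix $\gamma_0>0$. If $\gamma\le\gamma_0$, part (i) gives $t_n\le\gamma+O(\gamma_0\gamma)$. If $\gamma>\gamma_0$, use (11) with $\tau=n\lambda$, and Lemma 2(iii) at sizes $n$ and $n'\ge n_0$. This gives

$$t_n\le\frac\gamma{1-\gamma}+\frac{2A\rho}{\rho-1}\lambda+o(1).$$

Let $d\to\infty$, then $\lambda\to0$, then $\gamma_0\to0$. □

**Proof of Proposition 2:** For large $d$, $n\ge3\rho d$ implies $n>2n_0$. Let $g(\lambda)=Eb^T(C+\lambda)^{-1}b$, so that $ER_{emp}=1-g(0)$ and $ER=1-g'(0)$.

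Fix $\lambda>0$, and add $n\lambda$ to the Gram matrices defining $H$, $k_{ij}$ and $w$. Formula (4) still holds, and

$$g(\lambda)=Ez_1^2H_{11}+(n-1)Ez_1z_2H_{12}.$$

By Lemma 2, the first term is $\gamma\sigma/(1+\gamma\sigma)+o(\gamma)$. For the second, (4) gives $|H_{12}-w_1w_2k_{12}|\le|k_{12}|^3$. Let $\bar w=1/(1+\gamma\sigma)$. Using $Ez\varphi=0$ and Bessel's inequality,

$$0\le nEz_1z_2w_1w_2k_{12}\le\lambda^{-1}Ez_1^2(w_1-\bar w)^2=o(\gamma^2).$$

Also,

$$nE|z_1z_2||k_{12}|^3\le nEz_1^2|k_{12}|^3\le\frac{n(\kappa d)^{1/2}(2d)^{3/2}}{(n\lambda)^3}=o(\gamma^2).$$

So the values $g(\lambda)$ for any two targets differ by $o(\gamma)$. Since $0\le g''(\lambda)\le4\gamma/\lambda^3$, so do the values $g'(\lambda)$.

It remains to remove $\lambda$. Let $0<c<1$ and $j\in\{1,2\}$, and consider $b^T(C^{-j}-(C+\lambda)^{-j})b$. When $\lambda_{\min}(C)\ge c$, this is at most $2\lambda c^{-3}|b|^2$, whose mean is $O(\lambda c^{-3}\gamma)$. Otherwise it is at most $n^{-1}\sum_iz_i^2/\lambda_{\min}(C)$.

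For the $i$-th summand, omit point $i$ and form $L=\lfloor(n-1)/n_0\rfloor\ge2$ blocks of size $n_0$. Let $\ell_1,\dots,\ell_L$ be the smallest eigenvalues of their covariance matrices, so that $\lambda_{\min}(C)\ge\sum_l\ell_l/(2L)$. If $\lambda_{\min}(C)<c$, at least half of $\ell_2,\dots,\ell_L$ are below $8c$. By Markov's inequality and independence, this case contributes at most

$$2LA\,(32cA)^{(L-1)/2}=O(\sqrt c\,\gamma)$$

for small $c$.

Let $d\to\infty$, then $\lambda\to0$, then $c\to0$. Every target has the same expected errors as the noise target with $s=1$, up to $o(\gamma)$. Lemma 3(ii) concludes the proof. □

## Notes

1. It is equivalent to require this only for noiseless targets $y=f(x)$. For $d\ge2$, $\mu$ has no atoms, so there are $\pm1$-valued functions $r_m$ tending weakly to zero. The errors for $y=\sqrt s\,r_m$ converge in law to those of the noise target. They are at most $2(\sup s)(1+\mathrm{tr}\,C^{-1})$. Fatou's lemma gives $t_n<\infty$, and the expectations then converge by uniform integrability.

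2. In this case $\eta=0$ and $\kappa\le3/d$. The one-dimensional marginals have uniformly bounded densities. Under this condition, Mourtada (2022) shows that $\Pr(\lambda_{\min}(C)\le t)\le(c't)^{n/6}$ for $n\ge6d$, with $c'$ depending only on the density bound. The moment condition follows.
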